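# Noisy Search with Comparative Feedback under an Unknown Metric

Claude

*Autonomous unpublished manuscript*

## Abstract

We study search with comparative feedback among $n$ arbitrary points in $\mathbb R^D$ when the algorithm does not know the user's Mahalanobis metric, the user's sharpness, or the distribution of the target. For the polynomial similarity measure, with sharpness in a fixed range and a metric of bounded condition number, an efficient algorithm finds every target with $O(D^2\log n)$ expected queries, and with $O(D\log n)$ if the metric is known to be diagonal. The first bound is optimal for $4D^4\le n\le e^{\sqrt D}$, already at condition number 5. The noise is essential. On some data sets of size $n=e^{\Omega(D)}$, with unknown feature weights in $\{1,2\}$, an error-free user must answer $\Omega(n)$ comparisons, and so must a user with the exponential similarity measure.

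## 1 Introduction

In search with comparative feedback, a system repeatedly displays a few items from a database, and the user points to the one that best resembles a target item [Cox et al., 2000]. Lim and Auer [2011] showed that logarithmically many queries suffice in fixed dimension, although the answers are noisy. Their algorithms maintain a posterior distribution and therefore need the exact user model. They asked whether an unknown prior and unknown model parameters can be handled.

The largest unknown parameter is the metric. The system computes the features of an image, but each user decides how much these features matter and how they interact. This is a long-standing motivation for relevance feedback [Ishikawa et al., 1998]. We show that a single search can cope with an unknown metric, and we determine what this costs in high dimension. The search succeeds because the user hesitates between items at similar distances from the target.

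### 1.1 The comparative feedback model with an unknown metric

The data points form a known set $\mathcal X=\{x_1,\dots,x_n\}\subset\mathbb R^D$, $n\ge2$, which contains the target $T$. A query is a set $\mathcal Q\subset\mathcal X$ of between 2 and $k$ points. If $T\in\mathcal Q$, the search ends. Otherwise the user chooses $q\in\mathcal Q$, independently of earlier responses, with probability
$$\frac{S(T,q)}{\sum_{q'\in\mathcal Q}S(T,q')}.$$
The polynomial and exponential similarity measures with sharpness $\theta>0$ are
$$S(x,y)=d(x,y)^{-\theta}\qquad\text{and}\qquad S(x,y)=e^{-\theta d(x,y)}.$$
We take
$$d(x,y)^2=(x-y)^\top M(x-y),\qquad I\preceq M\preceq\kappa I,$$
where $M$ is an unknown member of a known linear space $\mathcal M$ of symmetric matrices. The matrix may depend on the target. We put
$$r=\dim\mathcal M+D+1,\qquad L=2+\log\kappa .$$
Thus $r=2D+1$ for unknown feature weights, and $r=(D+1)(D+2)/2$ for an unrestricted matrix.

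### 1.2 Overview of results

For the polynomial similarity measure with $\theta$ in a fixed range, we find every target with $O(rL\log^2L\cdot\log n)$ expected pairwise queries (Theorem 1). Nothing is assumed about the spacing or spread of the data.

For an unrestricted matrix, $\Omega(D^2\log n)$ queries are necessary when $k^2D^4\le n\le e^{\sqrt D}$, even with $\kappa=5$ and known $\theta$ (Theorem 2). In this range the query complexity for fixed $\theta$ and $\kappa\ge5$ is therefore $\Theta(D^2\log n)$.

The form of the noise may be unknown as well. A two-sided Weber law gives a bound polynomial in $r$ (Theorem 3). For an error-free user, or under the exponential similarity measure, there are data sets of size $e^{\Omega(D)}$ on which no algorithm beats exhaustive search by more than a constant factor (Theorem 4). Finally, the dependence on $\log\kappa$ cannot be removed (Theorem 5).

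For a known metric and known sharpness, the $D$-dimensional bound of [Lim and Auer, 2011] is $O((14D)^D\log n)$. The bounds of [Karbasi et al., 2012] and [Kazemi et al., 2018] use the user's distances, or ordinal information about them, and involve a doubling constant that can be exponential in $D$. The guarantees of [Canal et al., 2019] and [Chumbalov et al., 2020, 2023] concern a known metric and freely placed query points.

An unknown Mahalanobis metric is considered in [Xu and Davenport, 2020] and [Canal et al., 2022]. The latter work shows that order $D^2$ exact measurements identify the metric, and bounds the estimation error from random noisy comparisons. Such bounds do not single out a target in arbitrarily clustered data. Our lower bound also differs from their parameter count, since in our instance the target determines the metric.

We use several known ideas. The lifting to quadratic features appears in [Canal et al., 2022]. Leave-one-out inference, and lower bounds in which all hypotheses induce the same order, come from the work of Kane et al. [2017] on halfspaces. Hopkins et al. [2020] use noisy comparisons to detect clusters of nearly equal values. In high dimension, the halfspace bounds of these two papers need conditions on margin, bit length or distribution. Our measurements use the gamma estimator of [Huber, 2017], and the combination of regression with multiplicative weights is familiar from linear bandits [Dani et al., 2007].

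## 2 Results

Logarithms are natural and $\|\cdot\|$ is the Euclidean norm. Let $\phi(q)\in\mathbb R^r$ consist of the constant 1, the coordinates of $q$, and the values $q^\top M'q$ for $M'$ in a basis of $\mathcal M$. Then $d(T,q)^2$ is a linear function of $\phi(q)$ that vanishes at $T$. Hence
$$\sum_ic_i\phi(q_i)=\phi(T)\quad\Longrightarrow\quad\sum_ic_i=1\ \text{ and }\ \sum_ic_i\,d(T,q_i)^2=0.\tag{1}$$

For $q,z\ne T$ let
$$u(q,z)=\log\frac{d(T,q)}{d(T,z)},\qquad \beta(q,z)=\Pr(z\text{ is chosen})-\Pr(q\text{ is chosen}),$$
where the query is $\{q,z\}$. If $q=z$, the algorithm tosses a fair coin instead of asking. We say that a user obeys the *Weber law with constant $b\ge1$* if responses are independent given the queries and, for all pairs with $u\ge0$,
$$\frac{\min\{u,1\}}{b}\le\beta\le bu.\tag{2}$$
The polynomial similarity measure has $\beta=\tanh(\theta u/2)$. By concavity and $y/(1+y)\le\tanh y\le y$, it satisfies (2) whenever $b\ge1+\theta+2/\theta$.

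### 2.1 Efficient search without knowing the metric

The algorithm is given $b$ and $\kappa$. It has parameters $\varepsilon\le1/10$, $N$ and $\nu$, which are fixed in the proofs, and it sets
$$\eta=\frac{\varepsilon}{3b},\qquad w=\log(9b^2\kappa),\qquad K=\lceil50(1+2wb/\eta)\rceil,\qquad m=1200\,rK.$$
It uses two subroutines.

- A *duel* of $q$ against $z$ poses the pair $N$ times and returns the empirical value $\hat\beta$ of $\beta(q,z)$. It is a *tie* if $|\hat\beta|\le2\eta$. Otherwise $q$ is declared farther from the target if $\hat\beta>0$, and closer if $\hat\beta<0$.
- A *measurement* of $q$ against $z$ poses the pair until $z$ has been chosen $\nu$ times, and then afresh until $q$ has been chosen $\nu$ times. Suppose this takes $n_1$ and $n_2$ queries. The algorithm draws independent gamma variables $\Gamma_1,\Gamma_2$ with shapes $n_1,n_2$ and unit scale, and returns $W=\log(\Gamma_2/\Gamma_1)$.

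The algorithm keeps a probability vector $a$ on $\mathcal X$, initially $a_0$, and repeats the following round.

- **Sampling.** Draw $z_1,\dots,z_K,q_1,\dots,q_m,y,y'$ independently from $a$. Display each once with an arbitrary partner.
- **References.** Choose $K'\in\{0,\dots,K-1\}$ uniformly. Insert $z_1,\dots,z_{K'}$ into an initially empty list by binary search, using duels as comparisons. Discard a point as soon as it ties.
- **Groups.** Run the same binary search for each $q_i$, without inserting it. At its first tie, say with $z$, it joins the *group* of $z$. If it never ties, it joins no group.
- **Distance test.** Duel $y'$ against $y$. If $\hat\beta\ge1/(2b)$, flag every $x\in\mathcal X$ with $\|x-y\|\ge4b^2\sqrt\kappa\,\|y-y'\|$.
- **Regression test.** For each group, repeat the following $N$ times. Measure every member $q_i$ against the reference, obtaining $W_i$. A point $x\in\mathcal X$ *fits* if $\sum_ic_i\phi(q_i)=\phi(x)$, summed over the group, is solvable and its minimum-norm solution satisfies
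$$\int_0^b\Big(\sum_ic_iW_ie^{\tau W_i}\Big)^2d\tau\le\frac1{4b}\qquad\text{and}\qquad\sum_ic_i^2e^{2b|W_i|}\le1.\tag{3}$$
Flag $x$ if it fits some group in at least half of the repetitions.
- **Update.** Halve the weight of every flagged point and renormalize.

The integral has a closed form, so a round takes an expected number of real operations polynomial in $n$, $r$ and $L$.

The members of a group are at roughly equal distances from the target. Condition (3) says that, for every admissible sharpness, regression predicts a similar distance for $x$. By (1), the target rarely fits. If the weights are spread over too many scales for groups to form, the distance test makes progress instead.

**Theorem 1.** *Consider the polynomial similarity measure with $1+\theta+2/\theta\le b$. For every data set, every $M\in\mathcal M$ with $I\preceq M\preceq\kappa I$, and every target, the above algorithm makes at most*
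$$C_b\,rL\log^2L\cdot\Big(1+\log\frac1{a_0(T)}\Big)$$
*queries in expectation, where $C_b$ depends only on $b$.*

A uniform $a_0$ gives the bounds in the abstract. We have not tried to make $C_b$ small.

The bounds $b$ and $\kappa$ need not be known either. For $i,j\ge1$, keep a copy of the algorithm with $\log\kappa=2^i$ and $b=2^j$, and let it pose the next query with probability $1/(i(i+1)j(j+1))$. By Wald's identity, this costs a further factor $O_\theta(\log^2L)$.

If successive targets are drawn independently from an unknown prior $\pi$, let $a_0(x)=(t_x+1)/(t+n)$, where $x$ was the target in $t_x$ of the $t$ earlier searches. Since $\mathrm E[1/(t_x+1)]\le1/((t+1)\pi(x))$, Jensen's inequality gives
$$\mathrm E\log\frac1{a_0(T)}\le H(\pi)+\log\frac{t+n}{t+1},$$
where $H$ is the entropy. Each user may have a different metric and sharpness.

### 2.2 The quadratic cost in the dimension is necessary

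One might hope to find the target at a cost far below the number of entries of $M$. However, the metric can place almost all data points at nearly the same distance from the target, up to a relative error $O(1/D)$. Large displays then do not help.

**Theorem 2.** *For every $\theta>0$ there is $c>0$ such that the following holds whenever $k^2D^4\le n\le e^{\sqrt D}$. There are $n$ points in $\mathbb R^D$ and matrices $I\preceq M_x\preceq5I$ such that, under the polynomial similarity measure with $T$ uniform and $M=M_T$, every algorithm makes at least $cD^2\log n$ queries in expectation.*

### 2.3 The Weber law is enough

Condition (2) also covers probit noise on log-distances, random lapses, and a sharpness that varies from pair to pair within a fixed range. For such users the measurements have no known distribution. We instead take $\varepsilon=1/(60\sqrt r)$ and replace the regression test by the following rule.

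- Flag $x$ if, for some group, $\sum_ic_i\phi(q_i)=\phi(x)$ is solvable and its minimum-norm solution has $\sum_i|c_i|<20\sqrt r$.

**Theorem 3.** *For every data set, every $M\in\mathcal M$ with $I\preceq M\preceq\kappa I$, every target, and every user obeying the Weber law with constant $b$, this algorithm with uniform $a_0$ makes*
$$O_b\big(r^{5/2}L\log^2(rL)\log n\big)$$
*queries in expectation.*

### 2.4 An error-free user can be exponentially worse

A user who always chooses the closest point satisfies the left inequality in (2), but not the right one. The right inequality cannot be dropped.

**Theorem 4.** *There is $c>0$ such that for all $\theta>0$ and $2\le n\le e^{cD}$, there are $n$ points in $\mathbb R^D$ and diagonal matrices $M_x$ with diagonal entries in $\{1,2\}$ with the following property. If $T$ is uniform and $M=M_T$, every algorithm makes at least $n/(6k)$ queries in expectation, both for an error-free user and for the exponential similarity measure.*

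For $n=\lfloor e^{cD}\rfloor$ and $k=2$, this is exponential in $D$. On the same instance, Theorem 1 needs only $O(D^2)$ queries under the polynomial similarity measure with any fixed sharpness. This reverses the picture for known metrics on the line, where the exponential measure is the more favorable one [Lim and Auer, 2011].

### 2.5 The condition number cannot be ignored

**Theorem 5.** *For all $\theta>0$ and $n\ge2$, there are $n$ points in $\mathbb R^2$ and matrices $I\preceq M_x\preceq\kappa I$ with $\log\kappa=O_\theta(n\log n)$ such that, under the polynomial similarity measure with $T$ uniform and $M=M_T$, every algorithm makes at least $n/(6k)$ queries in expectation.*

So the exponent of $L$ in Theorem 1 is optimal. Like the lower bound of [Lim and Auer, 2011], Theorems 4 and 5 use points at geometrically increasing scales.

## 3 Proofs

### 3.1 Preliminaries

If an arbitrary partner in the sampling step happens to be $T$, we pretend that the search continues. This only increases the number of queries.

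Call a round *unsuccessful* if none of its sampled points is $T$. Given this event, the sampled points are independent with law $\bar a$, which is $a$ conditioned on $\mathcal X\setminus\{T\}$. Let $F$ be the set of flagged points.

**Lemma 1.** *Suppose that in every round, given the past and that the round is unsuccessful,*
$$\mathrm E\,\bar a(F)\ge1/20\qquad\text{and}\qquad\Pr(T\in F)\le1/80.$$
*Then the expected number of rounds is at most $80(1+\log(1/a_0(T)))$.*

*Proof.* Let $\Psi=1+\log(1/a(T))$ during the search, and $\Psi=0$ afterwards. A round succeeds with some probability $p\ge a(T)$, and then $\Psi$ drops by at least 1. Otherwise $\Psi$ changes by
$$\mathbf 1\{T\in F\}\log2+\log(1-a(F)/2)\le\mathbf 1\{T\in F\}-(1-p)\bar a(F)/2.$$
The expected change is therefore at most $-p+(1-p)(-1/80+p/40)\le-1/80$. Since $\Psi\ge0$, the claim follows. □

In analyzing the algorithms, we now condition on the past and on the round being unsuccessful. Call a duel *accurate* if $|\hat\beta-\beta|<\eta$. By Hoeffding's inequality, a duel is inaccurate with probability at most
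$$\rho=2e^{-N\eta^2/2}.$$
By (2), an accurate tie implies $|u|<\varepsilon$. An accurate duel without a tie reports the correct order and implies $|u|>\eta/b$.

**Lemma 2.** *Assume (2) and $K^2\rho\le1/100$. The distance test flags $T$ with probability at most $\rho$. Moreover, either $q_1$ joins a group with probability at least $0.07$, or the distance test flags a set of expected $\bar a$-mass at least $0.1$.*

*Proof.* If $\|T-y\|\ge4b^2\sqrt\kappa\|y-y'\|$, then
$$d(T,y')\le d(T,y)+\sqrt\kappa\,\|y-y'\|\le\Big(1+\frac1{4b^2}\Big)d(T,y).$$
Hence $\beta(y',y)\le1/(4b)$, and an accurate duel gives $\hat\beta<1/(2b)$. This proves the first claim.

Let $\lambda(x)=\log d(T,x)$. Suppose first that some closed interval $J$ of length $2w$ has $\bar a(\lambda\in J)\ge0.1$. Imagine processing all of $z_1,\dots,z_K$ in the reference step. With probability at least $1-K^2\rho$, all duels are accurate.

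In that event the list stays sorted. An inserted point has dueled its neighbors, so the $\lambda$-values in the list are more than $\eta/b$ apart. At most $1+2wb/\eta\le K/50$ points with $\lambda\in J$ are therefore inserted.

The binary search for $q_1$ has the same law as that for $z_{K'+1}$, and $K'$ is uniform. Thus the probability that $\lambda(q_1)\in J$ and $q_1$ never ties is at most $0.02+0.01$. This gives the first alternative.

Suppose now that no such interval exists, and let $x\sim\bar a$ be independent of the round. With probability at least $0.7$, the values $\lambda(y),\lambda(y'),\lambda(x)$ are pairwise more than $w$ apart. By symmetry, with probability at least $0.7/6$ they are so separated and increase in this order. Then $\beta(y',y)\ge1/b$. Also $\|y-y'\|\le2d(T,y')$, and so
$$\|x-y\|\ge\frac{d(T,x)-d(T,y)}{\sqrt\kappa}\ge\frac{(e^w-1)\,d(T,y')}{\sqrt\kappa}\ge4b^2\sqrt\kappa\,\|y-y'\|.$$
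An accurate duel flags $x$, and $(1-\rho)\,0.7/6\ge0.1$. □

**Lemma 3.** *Let $(\phi_i)_{i\in G}$ be finitely many vectors in $\mathbb R^r$. There is $G'\subset G$ with $|G\setminus G'|\le2r$ such that $\sum_{j\ne i}c_j\phi_j=\phi_i$ is solvable for each $i\in G'$. The minimum-norm solutions $c^{(i)}$ satisfy, for all $f\in\mathbb R^G$,*
$$\sum_{i\in G'}\Big(\sum_{j\ne i}c^{(i)}_jf_j\Big)^2\le4\sum_jf_j^2,\tag{4}$$
$$\sum_{i\in G'}\sum_{j\ne i}\big(c^{(i)}_j\big)^2(1+|f_j|)\le4r+4\sum_j|f_j|.\tag{5}$$

*Proof.* Let $\Phi$ have rows $\phi_i$, and let $P$ be the orthogonal projection onto its column space. Put $G'=\{i:P_{ii}\le1/2\}$. Since $\operatorname{tr}P\le r$, at most $2r$ indices are excluded.

From $P\Phi=\Phi$ we see that $c^{(i)}_j=P_{ij}/(1-P_{ii})$ is a solution. It lies in the column space of $\Phi$ with row $i$ removed, so it has minimum norm.

Both $P$ and $\operatorname{diag}P$ lie between $0$ and $I$. Their difference has norm at most 1, which gives (4). For (5), use $\sum_iP_{ij}^2=P_{jj}\le1$ and $\sum_jP_{jj}\le r$. □

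We will apply Lemma 3 by symmetry. Add an independent point $q_0\sim\bar a$, and imagine that it is treated like $q_1,\dots,q_m$. Given the reference list, these $m+1$ points, together with their groups and measurements, are independent and identically distributed.

For a given test, call an index *missed* if it joins a group but fails the test against the other members of that group. Then
$$\Pr(0\text{ is missed})=\frac{\mathrm E[\text{number of missed indices}]}{m+1}.\tag{6}$$
The test for $q_0$ is one that the real algorithm performs, and $\mathrm E\,\bar a(F)=\Pr(q_0\in F)$.

### 3.2 Proof of Theorem 1

Let $p$ be the probability that $z$ is chosen from $\{q,z\}$, so that $p/(1-p)=e^{\theta u}$. A sum of a geometric number of unit exponentials, with success probability $p$, is exponential with rate $p$. Hence in a measurement, $p\Gamma_1$ and $(1-p)\Gamma_2$ are independent gamma variables of shape $\nu$. It follows that
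$$W=\theta u+\xi,\tag{7}$$
where $\xi$ is the logarithm of the ratio of two such variables. Its law does not depend on the pair.

As $\nu\to\infty$, we have $\xi\to0$ in probability and
$$\mathrm Ee^{\pm8b\xi}=\Gamma(\nu+8b)\Gamma(\nu-8b)/\Gamma(\nu)^2\to1.$$
By uniform integrability we can fix $\nu=\nu(b)$ such that $\mu:=\mathrm Ee^{4b|\xi|}\le1+10^{-4}$.

Put $\varepsilon=10^{-5}/b^2$, and let $N$ be the least integer with $K^2\rho e^{32b}\le10^{-4}$. Then $N\ge64b$, $K=O_b(L)$ and $N=O_b(\log L)$. Write $\psi(W)=e^{4b|W|}-1$.

**Lemma 4.** *For any one repetition, $\mathrm E[\psi(W_1)\mathbf 1\{q_1\text{ joins a group}\}]\le1/2400$. The expected number of queries in a round is $O_b(rL\log^2L)$.*

*Proof.* In a tie, each answer occurs at least $N/4$ times. Consider a duel with $|u|\ge\varepsilon$, and put $t=\theta|u|$. We claim that
$$\Pr(\text{tie})\,e^{4bt}\le\rho e^{32b}.$$
For $t\le8$ this holds because a tie is inaccurate. For $t>8$, the less likely answer has probability at most $e^{-t}$, so the left side is at most
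$$2^Ne^{-tN/4}e^{4bt}\le e^{-tN/16}\le e^{-N/2}\le\rho.$$

The point $q_1$ takes part in at most $K$ duels. By (7), ties with $|u|\ge\varepsilon$ contribute at most $\mu K\rho e^{32b}$ to the expectation. Ties with $|u|<\varepsilon$ contribute at most $\mu e^{4b^2\varepsilon}-1$. The sum is less than $1/2400$.

By Markov's inequality, any duel ties with probability at most $4\min\{p,1-p\}\le8p(1-p)$. A tie triggers at most $N$ measurements, each of expected cost $\nu/(p(1-p))$. So a duel and its measurements cost at most $N(1+8\nu)$ queries in expectation. There are $O(m\log K)$ duels. □

**Lemma 5.** *The regression test flags $T$ with probability at most $K\rho$.*

*Proof.* Condition on the groups, and fix one for which the system for $T$ is solvable. This fixes the coefficients $c_i$. Put
$$\sigma=2/\theta\le b,\qquad v_i=c_ie^{2u(q_i,z)},\qquad Y_i=e^{\sigma\xi_i}.$$
By (1), $\sum c_i=1$ and $\sum v_i=0$. By (7), $c_ie^{\sigma W_i}=v_iY_i$. The $Y_i$ are independent and identically distributed, with $\mathrm E(Y_i-1)^2\le\mu-1$.

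If $T$ fits, the first condition in (3) and the Cauchy–Schwarz inequality give
$$\Big|\sum_iv_iY_i-1\Big|=\Big|\int_0^\sigma\sum_ic_iW_ie^{\tau W_i}\,d\tau\Big|\le\frac12.$$
The second condition gives $\sum_iv_i^2Y_i^2\le1$.

If $\|v\|\le2$, then $\sum v_iY_i$ has mean zero and variance at most $4(\mu-1)$. It reaches $1/2$ with probability at most $16(\mu-1)$. If $\|v\|>2$, the second condition forces $\sum v_i^2(Y_i-1)^2\ge\|v\|^2/4$, which has probability at most $4(\mu-1)$.

Thus $T$ fits with probability less than $1/4$ in each of the $N$ independent repetitions. It fits in at least half of them with probability at most $e^{-N/8}\le\rho$. There are fewer than $K$ groups. □

**Lemma 6.** *The probability that $q_0$ joins a group and is not flagged is at most $0.02$.*

*Proof.* Fix a repetition and a group $G\subset\{0,\dots,m\}$. Apply (4) with $f_j=W_je^{\tau W_j}$ and integrate over $\tau$. The number of indices in $G'$ that violate the first condition in (3) is at most
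$$16\sum_jb^2W_j^2e^{2b|W_j|}\le8\sum_j\psi(W_j),$$
where we used $2t^2\le e^{2t}-1$ for $t\ge0$. By (5) with $f_j=\psi(W_j)$, at most $4r+4\sum_j\psi(W_j)$ indices in $G'$ violate the second condition.

So at most $6r+12\sum_{j\in G}\psi(W_j)$ indices of $G$ are missed. Summing over groups and using (6) and Lemma 4,
$$\Pr(0\text{ is missed})\le\frac{6rK}{m+1}+\frac{12}{2400}\le0.01.$$
By Markov's inequality, $0$ is missed in more than half of the repetitions with probability at most $0.02$. □

*Proof of Theorem 1.* Lemmas 2 and 6 give $\mathrm E\,\bar a(F)\ge0.05$. Lemmas 2 and 5 give $\Pr(T\in F)\le(K+1)\rho\le1/80$. Lemma 1 therefore bounds the expected number of rounds. Lemma 4 bounds the expected cost of each round given the past, and the theorem follows. □

### 3.3 Proof of Theorem 2

We may assume that $D$ is large in terms of $\theta$. For bounded $D$, the number $n$ is bounded too, and the claim holds with a small $c$.

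Let $h=\lfloor D/4\rfloor$ and $s=\log n\le\sqrt D$. Identify a word of length $h$ over four letters with the vector $x\in\{0,1\}^{4h}$ that has a single 1 in each block of four coordinates. Any remaining coordinates are zero. Define
$$\bar x=x-\tfrac14\mathbf 1\in\mathbb R^{4h},\qquad g(x,q)=\frac{\langle\bar x,\bar q\rangle}{\sqrt h},\qquad M_x=I+4\operatorname{diag}(x)-\frac4hxx^\top.$$
The eigenvalues of $M_x$ are 1 and 5. If the words $x$ and $q$ differ in $\Delta$ letters, then $g(x,q)=(3h/4-\Delta)/\sqrt h$. In the metric $M_x$,
$$d(x,q)^2=6\Delta-\frac{4\Delta^2}h=\frac{9h}4-4g(x,q)^2.\tag{8}$$

**Lemma 7.** *There is a set $\mathcal X$ of $n$ words such that:*

*(a) $g(x,q)^2\le2s$ for distinct $x,q\in\mathcal X$;*

*(b) for every $U\subset\mathcal X$ with $|U|\le s/1000$, at most $n^{0.999}$ points $x\in\mathcal X$ satisfy $\sum_{q\in U}g(x,q)^2\ge s$.*

*Proof.* Draw the words independently and uniformly. By Hoeffding's inequality, a given pair violates (a) with probability at most $2n^{-4}$. If no pair does, the words are distinct, since $g(x,x)^2=9h/16>2s$.

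For (b), it suffices to treat $|U|=j:=\lfloor s/1000\rfloor$. We use three standard facts [Vershynin, 2018, Chapter 4]. The unit sphere of $\mathbb R^l$ has a $\delta$-net of size at most $(1+2/\delta)^l$. The norm of a vector is at most twice its largest inner product with a $1/2$-net. The norm of a matrix is at most twice the maximum of its bilinear form over $1/4$-nets.

Let $A_U$ have rows $\bar q/\sqrt h$, $q\in U$. For unit vectors $v,v'$, the form $v^\top A_Uv'$ is a sum of independent centered terms, one for each letter. Their squared ranges sum to at most $2/h$, so the form exceeds 4 with probability at most $e^{-16h}$. There are at most $n^j9^{j+4h}\le e^{12h}$ choices of $U$ and net points. Hence, with probability tending to 1, $\|A_U\|\le8$ for all $U$.

Now fix $U$ and condition on its words, with $\|A_U\|\le8$. For any other word $x$ and any unit vector $v$, Hoeffding's inequality gives
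$$\Pr(v^\top A_U\bar x\ge\sqrt s/2)\le e^{-s/256}.$$
Therefore $\sum_{q\in U}g(x,q)^2=\|A_U\bar x\|^2$ reaches $s$ with probability at most $5^je^{-s/256}\le n^{-0.002}$.

These events are independent for different $x$. By the Chernoff bound, more than $6n^{0.998}$ of them occur with probability at most $2^{-6n^{0.998}}$. This permits a union bound over the at most $n^j$ sets $U$. Finally, $6n^{0.998}+j\le n^{0.999}$. □

Fix this data set and an algorithm, which we may take to be deterministic. Put $f(q)=g(T,q)^2$ for $q\ne T$. By (8), the response probabilities are proportional to $e^{\ell(f(q))}$, where
$$\ell(f)=-\frac\theta2\log\Big(1-\frac{16f}{9h}\Big).$$
On $[0,2s]$ we have $0\le\ell\le1$ and $\ell'\le2\theta/h$. Set $f(T)=0$, and let the interaction continue with these probabilities even when $T$ is displayed. This does not change the time at which $T$ is first displayed.

An adaptive algorithm might discover points with large $f$ and query them repeatedly. To control this, we add announcements to the transcript, which the algorithm ignores. Let $\alpha=10^{-4}$, and choose an integer $f_0\ge2000$ such that
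$$6\theta^2+\log(2f^4)\le\alpha\lfloor f\rfloor\qquad\text{for all }f>f_0.$$

Let $U$ be the set of points announced so far. At a query $\mathcal Q$, at most one point is announced, independently of the response given $T$ and the past. Each $q\in\mathcal Q\setminus U$ with $f(q)>f_0$ is announced, together with $\lfloor f(q)\rfloor$, with probability
$$\gamma_q=\frac{f(q)^2}{|\mathcal Q|h^2}.$$
For other points let $\gamma_q=0$. These probabilities sum to at most $4s^2/h^2<1$.

We stop after $t$ queries, or once the announced values sum to at least $s$. Let $Z$ be the resulting transcript. The announced values sum to at most $3s$, and $|U|\le s/f_0+1\le s/1000$.

**Lemma 8.** *The mutual information satisfies $I(T;Z)\le(6\theta^2f_0^2+2)\,t/h^2+3\alpha s$.*

*Proof.* For any fixed reference law on transcripts, $I(T;Z)$ is at most the expected KL-divergence of the law of $Z$ given $T$ from the reference law.

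In our reference law, the pair $(q,j)$, with $q\in\mathcal Q\setminus U$ and integer $j\ge1$, is announced with probability $1/(2|\mathcal Q|h^2j^2)$. These probabilities sum to at most $1/h^2$. Responses are drawn with $\tilde f$ in place of $f$, where $\tilde f(q)$ is the value previously announced for $q$, or 0 if there is none.

In one step, the divergence of the announcement is at most
$$\frac2{h^2}+\sum_{q:\gamma_q>0}\gamma_q\log\big(2f(q)^4\big).$$
For the response, interpolate linearly between the exponents $\ell(f(q))$ and $\ell(\tilde f(q))$. Every intermediate response probability is at most $e/|\mathcal Q|$. The second derivative of the log-normalizer is the variance of the difference of exponents. Taylor's formula thus bounds the divergence by
$$\frac e{2|\mathcal Q|}\sum_{q\in\mathcal Q}\frac{4\theta^2}{h^2}\big(f(q)-\tilde f(q)\big)^2\le6\theta^2\Big(\frac{f_0^2}{h^2}+\sum_q\gamma_q\Big).$$
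The total for the step is at most
$$\frac{6\theta^2f_0^2+2}{h^2}+\alpha\sum_q\gamma_q\lfloor f(q)\rfloor.$$
The last sum is the conditional expectation of the value announced in this step. Its expected total over all steps is at most $3s$. The chain rule completes the proof. □

*Proof of Theorem 2.* Take $t=\lfloor\alpha h^2s/(6\theta^2f_0^2+2)\rfloor$, so that $I(T;Z)\le4\alpha s$. Form a list of all displayed points and all $x\in\mathcal X$ with $\sum_{q\in U}g(x,q)^2\ge s$. It is determined by $Z$. By Lemma 7 and $kD^2\le\sqrt n$, its size is at most $kt+n^{0.999}\le2n^{0.999}$.

If the algorithm displays $T$ within $t$ queries, then $T$ is in the list. Indeed, either $T$ is displayed in $Z$, or the transcript stopped early, in which case $\sum_{q\in U}g(T,q)^2\ge s$. Fano's inequality for lists gives
$$\Pr(T\text{ is in the list})\le\frac{4\alpha s+\log2}{0.001s-\log2}\le\frac12.$$
The expected number of queries is therefore at least $t/2=\Omega_\theta(D^2\log n)$. □

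### 3.4 Proof of Theorem 3

Let $N$ be the least integer with $(K+m+1)K\rho\le1/100$. Then
$$K=O_b(\sqrt rL),\qquad m=O_b(r^{3/2}L),\qquad N=O_b(r\log(rL)).$$
A round uses $O(mN\log K)=O_b(r^{5/2}L\log^2(rL))$ queries.

With probability at least $0.99$, all duels are accurate. Then the distance test does not flag $T$, and every group member satisfies $|e^{2u(q_i,z)}-1|\le3\varepsilon$. By (1), any solution of the system for $T$ has
$$1=\sum_ic_i\big(1-e^{2u(q_i,z)}\big)\le3\varepsilon\sum_i|c_i|.$$
So $\sum_i|c_i|\ge20\sqrt r$, and $T$ is not flagged.

For a group $G\subset\{0,\dots,m\}$, the Cauchy–Schwarz inequality and (5) with $f=0$ give
$$\sum_{i\in G'}\Big(\sum_{j\ne i}|c^{(i)}_j|\Big)^2\le4r|G|.$$
Hence at most $2r+|G|/100$ indices of $G$ are missed. By (6),
$$\Pr(0\text{ is missed})\le\frac{2rK}{m+1}+0.01\le0.02.$$
Lemma 2 now gives $\mathrm E\,\bar a(F)\ge0.05$, and Lemma 1 completes the proof. □

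### 3.5 Proofs of Theorems 4 and 5

**Lemma 9.** *Suppose that for every target and every query not containing it, the user chooses the point of least index with probability at least $1-k/(2n)$. For a uniform target, every algorithm makes at least $n/(6k)$ queries in expectation.*

*Proof.* Fix the algorithm's randomness and put $t=\lfloor n/(2k)\rfloor$. Consider the run in which the least index is always chosen. Its first $t$ queries display at most $n/2$ points. With probability at least $1/2$, the target is not among them. The user then follows this run for $t$ queries with probability at least $1-tk/(2n)\ge3/4$. So the expected number of queries is at least $\frac38(t+1)\ge n/(6k)$. □

The hypothesis holds if, for the target $x_i$, we have $S(x_i,x_l)\le S(x_i,x_j)/(2n)$ whenever $j<l$ and $j,l\ne i$.

*Proof of Theorem 4.* Let $c=2\cdot10^{-5}$ and use the encoding of Section 3.3. Since $2\le n\le e^{cD}$, we have $D\le5h$ and $n\le e^{h/10^4}$. Two random words agree in more than $0.26h$ letters with probability at most $e^{-2h/10^4}$. So there are words $y_1,\dots,y_n$ of which no two do.

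Put $B=\max\{80,\log(2n)/\theta\}$. On the first $4h$ coordinates let $v_j=\mathbf 1-3y_j$, and define
$$x_j=B^jv_j,\qquad M_{x_j}=I+\operatorname{diag}(y_j).$$
Fix the target $x_i$ and write $M=M_{x_i}$. A block in which $y_i$ and $y_j$ agree contributes 11 to both $v_i^\top Mv_j$ and $v_j^\top Mv_j$. Any other block contributes $-4$ and $8$, respectively. For $j\ne i$, the distance $d_j=d(x_i,x_j)$ therefore satisfies
$$d_j^2=h\big(11B^{2i}+2e_jB^{i+j}+e_j'B^{2j}\big),\qquad e_j\in[0.1,4],\quad e'_j\in[8,11].$$
For $j<l$, both different from $i$, it follows that
$$d_l^2-d_j^2\ge0.1\,hB^l(B^i+B^l),\qquad d_l+d_j\le2\sqrt{11h}\,(B^i+B^l).$$
Hence $d_l-d_j\ge B^l/67\ge B$. An error-free user always chooses the least index. For the exponential measure, the ratio of similarities is at most $e^{-\theta B}\le1/(2n)$. Lemma 9 applies in both cases. □

*Proof of Theorem 5.* Let $B=4(2n)^{1/\theta}$ and $A=2B^{2n}$. Define
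$$x_j=(B^{2j},B^j),\qquad v_i=(B^{-i},-1),\qquad M_{x_i}=I+A^2v_iv_i^\top.$$
We may take $\kappa=1+2A^2$, so $\log\kappa=O_\theta(n\log n)$.

Fix the target $x_i$ and put $m_j=\max\{B^j,B^{2j-i}\}$. For $j\ne i$,
$$|\langle v_i,x_j-x_i\rangle|=|B^{2j-i}-B^j|\in[m_j/2,\,m_j].$$
Since $\|x_j-x_i\|\le A$, we get $Am_j/2\le d(x_i,x_j)\le2Am_j$. For $j<l$ we have $m_l\ge Bm_j$, so the ratio of similarities is at most $(4/B)^\theta=1/(2n)$. Lemma 9 applies. □

## 4 Open problems

- What is the query complexity for $n\gg e^{\sqrt D}$? In a long search, what is learned about the metric at one scale might be reused at the next. Theorem 2 does not exclude this.
- Can the factor $r^{5/2}$ in Theorem 3 be reduced to $r$, or does an unknown form of the noise have a polynomial cost?
- Can the product of $\log\kappa$ and $\log n$ in Theorem 1 be replaced by their sum?
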